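# FROM PSEUDOTIME TO TIME: WHEN TWO INDEPENDENT BIRTH–DEATH MARKERS DETERMINE THE CLOCK OF A CROSS-SECTIONAL COHORT

Claude

*Autonomous unpublished manuscript*

Autopsy studies measure each individual once, at an unknown point of a disease. The latent time inferred from such data is called pseudotime because, unless the shape of the kinetics is assumed, any increasing function of it fits equally well. We show that stochastic kinetics can remove this ambiguity.

We model markers as independent, time-homogeneous birth–death processes with unknown state-dependent rates of at most linear growth and positive birth rates. Each starts from zero or, if its death rates are positive, from an unknown finitely supported law. All are counted exactly at a common time, whose unknown law has bounded support and no atom at its upper end. We prove that the joint law of two or more markers determines every rate, every initial law and the law of the time, up to the unit of time. There is exactly one exception: all markers start from zero and have linear rates with the same net growth rate. In that case we describe all equivalent models. One marker does not suffice. With three markers that start from zero, have no clearance and obey known rate bounds, each rate is estimated with mean squared error $O(1/D)$ from $D$ donors, although infinitely many rates and the law of the time are unknown.

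*Keywords and phrases:* Pseudotime, identifiability, birth–death process, cross-sectional data, disease progression.

## 1. Introduction

A postmortem cohort records how much pathology each donor had accumulated, but not how long the accumulation took. The questions asked of such a cohort are nevertheless about time. Does a pathology accelerate or saturate? How fast is it cleared? Does the early phase of the disease last longer than the late one?

Pseudotime models write the expected value of marker $n$ as $f_n(t)$, where $t$ is a latent variable specific to the donor. Replacing $t$ by $\varphi(t)$ and $f_n$ by $f_n\circ\varphi^{-1}$, for an increasing $\varphi$, leaves the law of the data unchanged. Answers to the questions above are then consequences of the form assumed for $f_n$, or of the prior on $t$.

Agrawal et al. (2024) confront this problem in B-BIND, their model of Alzheimer's disease. They derive exponential growth from a deterministic model of protein aggregation (Masel, Jansen and Nowak, 1999), add negative binomial noise, and confine $t$ to $[0,1]$. In a linear Gaussian simplification, they recover the scale of time as the numbers of donors and markers both diverge.

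Their model suggests another route. The negative binomial law is also the exact law of the *stochastic* version of linear aggregation kinetics. If the scatter of the counts is produced by the kinetics, then it carries information about elapsed time. We therefore drop the exponential curve, the negative binomial law and the prior, and assume only that markers are independent birth–death processes subject to the conditions of Section 2. Three results follow.

- **One marker** cannot determine the clock. Any negative binomial law, for example, is compatible with every Beta$(\alpha_1,\alpha_2)$ distribution of times with $\alpha_1,\alpha_2\ge1$ (Proposition 1).
- **Two markers** determine the kinetics and the distribution of times up to a unit, provided that distribution has no atom at its upper end. The only exception is linear kinetics, started from zero, with a common growth rate (Theorem 1).
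- **Three markers** give the parametric rate of estimation when accumulation starts from zero, is irreversible and obeys known rate bounds (Theorem 2).

1.1. *Relation to prior work.* Weinreb et al. (2018) showed that very different dynamics can produce the same snapshot. Model-based methods respond by fixing a parametric trajectory, as in Campbell and Yau (2018) and B-BIND. Fang, Gorin and Pachter (2025) obtain a physically meaningful "process time" from a parametric model of transcription. Other identification results use observed times (Pierson et al., 2019; Lavenant et al., 2024; Lagemann et al., 2026; Nguyen and Malysheva, 2026). Here the kinetics are nonparametric and no time is observed.

The idea that independent processes can time one another has two close precedents. Gotovos et al. (2021) use independent binary items as a background clock, which becomes exact as their number tends to infinity. Belomestny (2011) identifies and estimates two or more independent Lévy processes run on a common random clock, and notes that one is not enough. His argument rests on stationary independent increments, which make the joint characteristic function a function of a sum of exponents. State-dependent rates, and hence autocatalysis, saturation and clearance, fall outside that setting.

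Our model is also a mixture of product distributions. The usual identification theory for such mixtures requires three conditionally independent measurements (Kruskal, 1977; Hu and Schennach, 2008; Allman, Matias and Rhodes, 2009), and two generally fail (Hall and Zhou, 2003). Two can suffice under additive noise (Gassiat, Le Corff and Lehéricy, 2022). Proposition 2 is a two-measurement result without additive structure. It uses extreme observations, in the tradition of identification at infinity (Chamberlain, 1986).

The spectral description of birth–death processes used in the proofs is classical (Karlin and McGregor, 1957; Keilson, 1979). Our unbiased estimators of functions of the latent time play the role of the bridge functions of Miao, Geng and Tchetgen Tchetgen (2018).

1.2. *Organization.* Section 2 sets up the model. Section 3 states the results and explains their mechanism. Section 4 discusses their scope. All proofs are in the Appendix.

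## 2. Model Description

2.1. *Stochastic biophysical model of pathology aggregation.* A *marker* is a Markov chain $X(t)$ on $\mathbf N_0$, such as a number of aggregates. It jumps from $y$ to $y+1$ at rate $\lambda_y$ (nucleation or fragmentation) and to $y-1$ at rate $\mu_y$ (clearance). We write $q_t(y)=\Pr(X(t)=y)$ and call $q_0$ the seeding law. We assume:

**(A1)** For some finite $C$, $0<\lambda_y\le C(1+y)$ and $0\le\mu_y\le Cy$ for all $y$.

**(A2)** Either $X(0)=0$, in which case the marker is *unseeded*, or $q_0$ has finite support and $\mu_y>0$ for all $y\ge1$.

Condition (A1) bounds the activity per aggregate and rules out explosion. The rates need not be smooth or monotone in $y$.

A marker is *linear* if it is unseeded and $\lambda_y=\nu+by$, $\mu_y=ay$. Its *exponent* is $\beta=b-a$. Put
$$E_\beta(t)=\int_0^te^{\beta u}\,du .$$
At time $t$ a linear marker has mean $\nu E_\beta(t)$. Its law is negative binomial with count parameter $\nu/b$, or Poisson if $b=0$ (Kendall, 1949). For $\beta>0$ this is the B-BIND likelihood with predictor $\log(b/\beta)+\beta t+\log(1-e^{-\beta t})$, which is affine in $t$ apart from an initial transient.

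2.2. *Generative distribution of the observed counts.* A *model* $\theta$ consists of $N$ markers satisfying (A1) and (A2), with laws $q^n_t$, and a probability law $G$ on $[0,\infty)$. We assume:

**(A3)** The markers are independent of one another and of the time $\tau\sim G$. The support of $G$ is bounded, with largest point $T$.

Each of $D$ independent donors provides $X=(X_1(\tau),\dots,X_N(\tau))$, and $\tau$ is not recorded. The *snapshot law* is
$$P_\theta(x)=\int\prod_{n=1}^Nq^n_t(x_n)\,dG(t).\tag{1}$$
Multiplying all rates by $c>0$ and dividing $\tau$ by $c$ preserves (1). We call this a *change of unit*. It can be fixed by setting $T=1$, in the spirit of B-BIND, or by setting $\lambda^1_0=1$.

## 3. Model analysis

3.1. *Identification of the clock.* Our main result describes all the models that share a snapshot law.

**THEOREM 1.** *Let $N\ge2$, let $\theta$ satisfy (A1)–(A3), and suppose that $G(\{T\})=0$. Consider the models satisfying (A1)–(A3) whose snapshot law is $P_\theta$.*

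*(a) If the markers of $\theta$ are not all linear with a common exponent, these models are exactly the changes of unit of $\theta$.*

*(b) Suppose that all markers are linear with exponent $\beta$ and clearance coefficients $a_n$. Then these models are, up to a change of unit, exactly those obtained by replacing every $a_n$ by $a_n+\epsilon$ and $\tau$ by $\tilde\tau$, where*
$$E_{\beta-\epsilon}(\tilde\tau)=E_\beta(\tau),\qquad-\min_na_n\le\epsilon<\beta+1/E_\beta(T).$$

Thus one nonlinear or seeded marker in the panel fixes the clock. So do two linear markers with different exponents. In both cases the competing models range over the whole nonparametric class.

In case (b) the failure is substantial. Since $\epsilon$ can equal or exceed $\beta$, exponential growth cannot be distinguished from constant-speed or saturating growth. The matrix of conditional means $\nu_nE_\beta(\tau_d)$ then has rank one, which is the structure analyzed in Section 4 of Agrawal et al. (2024).

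Once identified, the clock transfers to measurements for which no dynamic model is available, such as gene expression or cognition.

**COROLLARY 1.** *In case (a), let $Z$ be a further measurement that is conditionally independent of $X_1(\tau)$ given $\tau$. The law of $(X,Z)$ determines the law of $(\tau,Z)$ up to the unit of time.*

The requirement $N\ge2$ is sharp.

**PROPOSITION 1.** *Let $P$ be a law on $\mathbf N_0$ with $P(y)>0$ and $\sum_{x>y}P(x)\le KP(y)$ for all $y$. Let $G$ be any law on $[0,1]$ with a positive density and a nondecreasing hazard rate on $(0,1)$. Then some unseeded marker without clearance, satisfying (A1), has snapshot law $P$ under $G$.*

3.2. *Why two markers are enough.* Theorem 1 rests on two facts. The first recovers the trajectory of a marker as a curve of probability laws, without its parametrization. The second shows that this curve almost always determines its own parametrization.

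Call a family of laws $(q_t)_{t\ge0}$ on $\mathbf N_0$ *regular* if each $q_t(y)$ is continuous for $t\ge0$, is positive and analytic for $t>0$, and satisfies the following as $y\to\infty$.

**(R1)** Uniformly on each compact subset of $(0,\infty)$, $\partial_t\log q_t(y)\ge cy$ for some $c>0$, and $\partial_t^j\log q_t(y)=O(y)$ for every $j\ge1$.

**(R2)** $\sup_{t\le t_1}q_t(y)/q_{t_2}(y)\to0$ whenever $0<t_1<t_2$.

Every marker is regular, however erratic its rates (Lemma 2). The next statement uses no Markov structure.

**PROPOSITION 2.** *Let $p,q,\tilde p,\tilde q$ be regular families. Let $G,\tilde G$ have bounded supports with largest points $T,\tilde T>0$, and let $G(\{T\})=0$. Suppose that*
$$\int p_t(x)q_t(y)\,dG(t)=\int\tilde p_t(x)\tilde q_t(y)\,d\tilde G(t)\quad\text{for all }x,y.$$
*Then there is an analytic $\phi$ with $\phi(0)=0$ and $\phi'(0)>0$ such that*
$$\tilde q_{\tilde T+s}=q_{T+\phi(s)}\quad\text{for all }s\text{ near }0.\tag{2}$$

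Donors with a very large first count have times just below $T$. Their second count reveals, for each $k$, the linear span of $q_T$ and its first $k$ time derivatives. These spans alone do not determine a curve. But a $j$th derivative has relative size $y^j$, while logarithmic derivatives have size at most $y$. This mismatch excludes every discrepancy between the two curves other than a reparametrization.

**PROPOSITION 3.** *Suppose that two markers satisfy (A1), (A2) and (2), with $T,\tilde T,\phi$ as above. Then either they differ by a change of unit, or both are linear and $\tilde\lambda_y=c\lambda_y$ for a constant $c>0$.*

3.3. *Estimation of the rates.* Give the set of models the topology of coordinatewise convergence of rates and weak convergence of the seeding laws and of $G$. Let $\hat P$ be the empirical law of the donors.

**COROLLARY 2.** *Let $\Theta$ be a compact set of models with a common $C$ and with $\lambda_0^1=1$. If the true $\theta\in\Theta$ falls under Theorem 1(a), then any minimizer over $\Theta$ of the total variation distance between the snapshot law and $\hat P$ converges to $\theta$ almost surely.*

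An argument based on extreme counts might suggest that estimation must be very slow. For irreversible accumulation, a third marker shows otherwise.

Fix $T_0>0$ and positive bounds $\ell_y\le\bar\ell_y$ of one of two kinds:

- *growing:* $\ell_y\to\infty$ and $\bar\ell_y=C(1+y)$;
- *bounded:* $\ell_y=\ell$ and $\bar\ell_y=C$.

Let $\Theta_0$ be the compact set of models whose markers are unseeded and have no clearance, with $\ell_y\le\lambda^n_y\le\bar\ell_y$, $\lambda^1_0=1$, and $G$ any law on $[0,T_0]$. Comparison with a linear birth process or a Poisson process gives $q^n_t(y)\le\bar q(y)$ for $t\le T_0$, where $\bar q(y)=(1-e^{-CT_0})^y$ or $(CT_0)^y/y!$, respectively. Put
$$W=\bar q^{\,-1/4},\qquad\|P\|_W=\sum_x|P(x)|\prod_nW(x_n).$$
Let $\hat\theta$ be a measurable minimizer of $\|P_\theta-\hat P\|_W$ over $\Theta_0$.

**THEOREM 2.** *Let $N\ge3$, and let $\Theta_1\subset\Theta_0$ be a compact set of models with $G(\{T\})=0$. For every $n$ and $y$ there is a finite $K$ such that*
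$$|\tilde\lambda^n_y-\lambda^n_y|\le K\|P_{\tilde\theta}-P_\theta\|_W\quad\text{for all }\theta\in\Theta_1,\ \tilde\theta\in\Theta_0,\tag{3}$$
*and, for all $D\ge1$,*
$$\sup_{\theta\in\Theta_1}\mathbb E_\theta(\hat\lambda^n_y-\lambda^n_y)^2\le K/D .$$

For example, $\Theta_1$ may consist of all models in $\Theta_0$ whose $G$ has a density below a given bound. No genericity condition is placed on the rates. The order $1/D$ is also what one obtains by following $D$ individuals continuously over $[0,T_0]$.

## 4. Discussion

For independent birth–death markers, the freedom to reparametrize pseudotime is exceptional. It survives only for linear kinetics with a common exponent. For study design, this favors markers with different kinetics: adding linear markers with the same exponent never identifies the clock, whereas adding one marker of any other kind does.

The assumptions matter. We treat the scatter of the counts as intrinsic, while B-BIND treats it as measurement noise. A known measurement channel that is injective on laws leaves Theorem 1 intact, but unknown measurement noise is not covered. The markers that form the clock must not interact, although the components of $Z$ in Corollary 1 may. If all rates of a donor are multiplied by a personal speed, then $\tau$ is elapsed time multiplied by that speed. What is identified is the law of $\tau$, and its conditional law given a donor's counts, rather than each donor's exact time.

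We prove no convergence rate for two markers or in the presence of clearance. The constant in Theorem 2 is not explicit, and we make no claim about computation or about cohorts of a particular size.

## APPENDIX A. BIRTH–DEATH LAWS

Consider one marker. Let $\Pi_t(x,y)$ be its transition function, let $r_y=\lambda_y+\mu_y$, and let $m$ be the largest point in the support of $q_0$. Dots denote time derivatives, and we sometimes omit the subscript $t$. Constants $c,K$ may change from line to line. The forward equation is
$$\dot q(y)=J_{y-1}-J_y,\qquad J_y=\lambda_yq(y)-\mu_{y+1}q(y+1),\qquad J_{-1}=0.\tag{4}$$
Since jumps have size one,
$$q_t(m+j)\sim q_0(m)\lambda_m\cdots\lambda_{m+j-1}\,t^j/j!\qquad(t\downarrow0,\ j\ge0).\tag{5}$$
Define polynomials $\psi_z(y)$ in $z$ by $\psi_z(0)=1$ and
$$\lambda_y\psi_z(y+1)=(z+r_y)\psi_z(y)-\mu_y\psi_z(y-1).$$
Then $\pi(z)=\sum_xq_0(x)\psi_z(x)$ has degree $m$ and a positive leading coefficient.

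**LEMMA 1.** *The functions $t\mapsto q_t(y)$, $y\ge0$, are linearly independent. For $z>0$ we have $\psi_z>0$ and*
$$\sum_y\psi_z(y)q_t(y)=\pi(z)e^{zt}.\tag{6}$$

*Proof.* If $m=0$, independence follows from (5). Otherwise all $\mu_{y+1}$ are positive. Differentiating a linear relation with largest index $y$ then gives one with largest index $y+1$. The span of the $q(y)$ would therefore be finite dimensional, contradicting (5).

The recursion shows that $\psi_z$ is increasing in $y$ for $z>0$, hence positive. The kernel $e^{-zt}\Pi_t(x,y)\psi_z(y)/\psi_z(x)$ is the minimal transition function of a birth–death chain. To see this, conjugate the generator killed outside $\{0,\dots,M\}$ and let $M\to\infty$. The new birth rates are $\lambda_y\psi_z(y+1)/\psi_z(y)\le z+r_y$. That chain does not explode, so the kernel sums to one over $y$. This gives (6). ∎

**LEMMA 2.** *Under (A1) and (A2), the family $(q_t)$ is regular.*

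*Proof.* Steps 1 and 2 treat an unseeded marker.

*Step 1: a product formula.* Let $H_M$ be minus the generator killed outside $\{0,\dots,M\}$. By Cramer's rule, for $y\le M$,
$$(z+H_M)^{-1}_{0y}=\frac{\lambda_0\cdots\lambda_{y-1}}{\det(z+H_{y-1})}\,(z+H_M)^{-1}_{yy}.$$
The principal minors of $z+H_M$ are unchanged if $H_M$ is replaced by the symmetric tridiagonal matrix with the same diagonal and off-diagonal entries $\sqrt{\lambda_k\mu_{k+1}}$. So the eigenvalues of $H_M$ are real, and they lie in $[0,4C(M+1)]$ by Gershgorin's theorem. By interlacing, the eigenvalues $\gamma_1\le\dots\le\gamma_y$ of $H_{y-1}$ satisfy $0\le\gamma_k\le4Ck$.

By the spectral theorem, $(z+H_M)^{-1}_{yy}$ is the Stieltjes transform of a probability law on $[0,\infty)$ with mean $r_y$. These laws are tight. Letting $M\to\infty$, we obtain a probability law $\sigma$ with mean at most $r_y$ such that, for $\operatorname{Re}z>0$,
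$$\int_0^\infty e^{-zt}q_t(y)\,dt=\frac{\lambda_0\cdots\lambda_{y-1}}{\prod_{k=1}^y(z+\gamma_k)}\int\frac{d\sigma(\gamma)}{z+\gamma}.\tag{7}$$
Thus $q_t(y)$ is a mixture of convolutions of exponentials:
$$q_t(y)=\lambda_0\cdots\lambda_{y-1}\frac{t^y}{y!}\,\mathbb Ee^{-tV},\qquad V=\sum_{k=0}^y\gamma_kU_k.\tag{8}$$
Here $\gamma_0\sim\sigma$, and $U$ is independent and uniform on the simplex. This proves continuity, positivity and analyticity. For $y\ge1$ we have $r_y\le3Cy$ and $\mathbb EV\le4Cy$. Hence $\partial_t\log q_t(y)\ge y/t-\mathbb EV\ge0$ for $t\le1/(4C)$.

*Step 2: a saddle point estimate.* Let $t$ range over a compact interval in $(0,\infty)$. Put $g_k=\gamma_k/y\in[0,4Ck/y]$, and define $\zeta=\zeta(t)$ by
$$\frac1y\sum_{k=1}^y\frac1{\zeta+g_k}=t.$$
For $\zeta>0$ the left side is at most $1/\zeta$. It is at least a Riemann sum converging to $(4C)^{-1}\log(1+4C/\zeta)$. So for large $y$ a positive solution exists and stays in a fixed compact subset of $(0,\infty)$. On that set the $\zeta$-derivatives of the left side are bounded, and the first is bounded away from zero. Every derivative of $\zeta(t)$ is therefore bounded uniformly in $y$.

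Invert (7) along $z=y\zeta+\mathrm iu\sqrt y$. With $v_k=\mathrm iu/(\sqrt y\,(\zeta+g_k))$ we have $\sum_kv_k=\mathrm iu\sqrt y\,t$. Consequently
$$q_t(y)=C_y\,e^{y\Phi(t)}I_y(\zeta(t)),$$
where $C_y>0$ does not depend on $t$, $\Phi=t\zeta-y^{-1}\sum_k\log(\zeta+g_k)$, and
$$I_y(\zeta)=\int_{\mathbb R}\ \prod_{k=1}^y\frac{e^{v_k}}{1+v_k}\ \int\frac{d\sigma(\gamma)}{\zeta+\gamma/y+\mathrm iu/\sqrt y}\ du.$$
Note that $\dot\Phi=\zeta$. The following estimates are uniform in $\zeta$.

- The product has modulus at most $(1+cu^2/y)^{-y/2}$, which is at most $K_p(1+u^2)^{-p}$ once $y\ge2p$.
- Its logarithm is $\sum_k\{v_k-\log(1+v_k)\}$. Each summand is a second-order Taylor remainder of $-\log$ at $\zeta+g_k$, with increment $\mathrm iu/\sqrt y$. So every $\zeta$-derivative of the sum is $O(u^2)$, and the sum equals $-\frac{u^2}{2y}\sum_k(\zeta+g_k)^{-2}+O(|u|^3/\sqrt y)$.
- The inner integral has bounded $\zeta$-derivatives. It is within $O(|u|/\sqrt y)$ of its value at $u=0$, which lies in $[1/(\zeta+3C),1/\zeta]$ by Jensen's inequality.

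It follows that every derivative of $I_y$ is $O(1)$. By dominated convergence, $I_y$ differs by $o(1)$ from a Gaussian integral that is bounded away from zero. Hence
$$\partial_t^j\log q_t(y)=y\,\zeta^{(j-1)}(t)+O(1),$$
which proves (R1). Together with the monotonicity for small $t$ in Step 1, this gives (R2).

*Step 3: seeded markers.* Let $q^0_t(y)=\Pi_t(0,y)$. The backward equation and the recursion for $\psi$ give $q_t=\pi(\partial_t)q^0_t$. Thus $q_t(y)/(y^mq^0_t(y))$ is a fixed polynomial in $1/y$ and the quantities $y^{-1}\partial_t^j\log q_t^0(y)$. It equals $c\,(y^{-1}\partial_t\log q^0_t(y))^m+O(1/y)$ with $c>0$. It is therefore bounded away from zero and has bounded derivatives, so (R1) transfers to $q$.

In particular $q_{t_2}(y)\ge c\,q^0_{t_2}(y)$ for large $y$. The Chapman–Kolmogorov equation gives $q_t(y)\le K_\varepsilon q^0_{t+\varepsilon}(y)$ for all $t$ and $y$. Taking $\varepsilon<t_2-t_1$ transfers (R2). ∎

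## APPENDIX B. IDENTIFICATION

B.1. *Proof of Proposition 2.* Let $(X,Y)$ have the common joint law $P$.

*Step 1: the endpoint.* By (R1) and (R2), the conditional law of the time given $X=x$ converges to a point mass at $T$ as $x\to\infty$. So $P(Y=y\mid X=x)\to q_T(y)$. The same holds in the second representation. Hence $q_T=\tilde q_{\tilde T}$, and symmetrically $p_T=\tilde p_{\tilde T}$.

By bounded convergence, $P(X=x)/p_T(x)$ tends both to $G(\{T\})$ and to $\tilde G(\{\tilde T\})$. Thus $\tilde G(\{\tilde T\})=0$.

*Step 2: spans of derivatives.* For a finitely supported real sequence $\alpha$, put $f(t)=\sum_y\alpha_yq_t(y)$ and $L_k(\alpha)=(-1)^kf^{(k)}(T)$. Define $\tilde L_k$ likewise. By (R1),
$$\frac{\partial_t^kq_T(y)}{q_T(y)}=\kappa_y^k\,(1+O(1/y)),\qquad\kappa_y=\partial_t\log q_T(y)\asymp y.\tag{9}$$
So the functionals $L_k$ are linearly independent, as are the $\tilde L_k$.

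Suppose that the first nonzero $L_k(\alpha)$ is positive. Then $f>0$ on some interval $(t_1,T)$ with $t_1>0$. Since $G(\{T\})=0$, some $[t_2,t_3]\subset(t_1,T)$ has positive mass. By (R1) and (R2), for large $x$,
$$\sum_y\alpha_yP(x,y)=\int f(t)p_t(x)\,dG(t)\ge p_{t_2}(x)\,(c-o(1))>0.$$
Hence $P$ determines the sign of the first nonzero $L_k(\alpha)$, and the same rule gives the sign of the first nonzero $\tilde L_k(\alpha)$.

We claim that
$$\tilde L_k=\sum_{j\le k}a_{kj}L_j,\qquad a_{kk}>0.\tag{10}$$
Assume this for indices below $k$. Then $\bigcap_{j<k}\ker L_j=\bigcap_{j<k}\ker\tilde L_j$. On this space $L_k$ and $\tilde L_k$ are nonzero functionals that never have strictly opposite signs. They are therefore positively proportional there, which proves (10).

*Step 3: from spans to curves.* We construct formal power series $\omega,\phi$ without constant terms such that
$$\tilde q_{\tilde T+s}(y)=e^{\omega(s)}q_{T+\phi(s)}(y)\quad\text{for all }y.\tag{11}$$
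Suppose that polynomials $\omega,\phi$ satisfy (11) up to $O(s^k)$. For $k=1$, take $\omega=\phi=0$. Let $\Delta(y)$ be the coefficient of $s^k$ in the left side minus the right side. By (10) and the chain rule,
$$\Delta(y)=\sum_{j\le k}b_j\,\partial_t^jq_T(y),$$
with coefficients $b_j$ that do not depend on $y$.

On the other hand, $\Delta(y)/q_T(y)$ is the coefficient of $s^k$ in the difference of the logarithms of the two sides. By (R1) it is $O(y)$. Comparison with (9) forces $b_j=0$ for $j\ge2$. Adding $b_0s^k$ to $\omega$ and $b_1s^k$ to $\phi$ makes (11) hold up to $O(s^{k+1})$. At the first step $b_1=a_{11}>0$.

For a large $y$, the analytic function $q_t(y)/q_t(0)$ has a nonzero derivative at $T$. Inverting it in (11) shows that $\phi$ converges, and then so does $\omega$. By analyticity, (11) holds on a real interval around $0$ that does not depend on $y$. Summing over $y$ gives $\omega=0$. ∎

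B.2. *Proof of Proposition 3.* Put $\tilde J_y(t)=\tilde\lambda_yq_t(y)-\tilde\mu_{y+1}q_t(y+1)$. Sum (2) over the states up to $y$ and differentiate. By (4), $\tilde J_y(t)=\phi'(s)J_y(t)$ at $t=T+\phi(s)$. So $\tilde J_yJ_m=\tilde J_mJ_y$ near $T$, and by analyticity for all $t>0$.

For small $t$ we have $J_m>0$, and therefore
$$\tilde J_y=hJ_y\quad\text{for all }y,\qquad h=\tilde J_m/J_m .$$
Letting $t\downarrow0$ and using (5) gives $\tilde\lambda_y=h(0+)\lambda_y$ for $y\ge m$. Change the unit of the second marker so that $h(0+)=1$.

*Case 1: $h\equiv1$.* By the linear independence in Lemma 1, all rates agree. Then $\phi'=1$, and $\tilde q_{\tilde T+s}=q_{T+s}$ for all $s\ge-\min(T,\tilde T)$. The law of a marker has finite support only at time zero. So $T=\tilde T$, and the seeding laws agree.

*Case 2: $h\not\equiv1$.* For $y\ge m$,
$$(1-h)J_y=(\tilde\mu_{y+1}-\mu_{y+1})\,q(y+1).$$
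Hence the ratios $J_{m+j}/q(m+j+1)$ are constant multiples of $w=J_m/q(m+1)$. By (5) they are asymptotic to $(j+1)/t$, so they equal $(j+1)w$. Write $\eta_j=\mu_{m+j}/j$ and $j_0=\min(m,1)$. For $j\ge j_0$, equation (4) gives
$$\frac{q(m+j+1)}{q(m+j)}=\frac{\lambda_{m+j}}{(j+1)(w+\eta_{j+1})},\qquad\frac{\dot q(m+j)}{q(m+j)}=jw-\frac{\lambda_{m+j}\,w}{w+\eta_{j+1}}.\tag{12}$$
Take the logarithmic derivative of the first identity and substitute the second:
$$-\frac{\dot w}w=w+\eta_{j+1}+\lambda_{m+j}-\lambda_{m+j+1}+\frac{\lambda_{m+j+1}(\eta_{j+2}-\eta_{j+1})}{w+\eta_{j+2}}.$$
Since $w$ takes all large values, the right side is the same rational function of $w$ for every $j\ge j_0$. If it had a finite pole, $\eta_{j+2}$ would not depend on $j$. The last term would then vanish for $j>j_0$, a contradiction. So there are constants $a,b$ with
$$\eta_{j+1}=a,\qquad\lambda_{m+j+1}-\lambda_{m+j}=b\quad(j\ge j_0),\qquad\dot w=-w(w+a-b).$$
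Positivity of the birth rates gives $b\ge0$. If $m=0$, the marker is linear.

We now exclude $m\ge1$, in which case $a>0$ by (A2). Put $v=1/(w+a)$, so that $\dot v=(1-av)(1-bv)$. The functions $u_j=v^jq(m+1)$ are linearly independent, and (12) gives
$$\dot u_j=(j+1)u_{j-1}-\{a(j+1)+bj+\lambda_{m+1}\}u_j+a(bj+\lambda_{m+1})u_{j+1}.$$
The span of $u_{-1},u_0,u_1,\dots$ is thus closed under differentiation. It contains $q(m+1)=u_0$ and $q(m+2)=\lambda_{m+1}u_1/2$. Solving (4) downwards shows that it contains $q(0)$.

Call the largest index occurring in an element of this span its degree. Differentiation raises any nonnegative degree by exactly one. Solving (4) upwards expresses $q(m+1)$ as a polynomial in $\partial_t$, of exact degree $m+1\ge2$, applied to $q(0)$. If $q(0)$ or $\dot q(0)$ has nonnegative degree, then $q(m+1)$ has degree at least one. Otherwise both are multiples of $u_{-1}$, and so is $q(m+1)$. Either conclusion contradicts $q(m+1)=u_0$.

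So if the markers do not differ by a change of unit, the first is linear and the birth rates are proportional. The hypothesis is symmetric, so the second is linear too. ∎

B.3. *Proof of Theorem 1.* Let $P_{\tilde\theta}=P_\theta$. Since $G(\{T\})=0$, we have $T>0$ and the support of $G$ accumulates at $T$. The snapshot law has infinite support, so $\tilde T>0$. Lemma 2 and Propositions 2 and 3 apply to each marker, paired with any other.

Suppose first that, for some $n$, the two versions of marker $n$ differ by a change of unit. Change the unit of $\tilde\theta$ so that they coincide. For $k\ne n$, apply (6) to the expectation of $\psi^n_z(X_n)\mathbf 1\{X_k=y\}$:
$$\int e^{zt}q^k_t(y)\,dG(t)=\int e^{zt}\tilde q^k_t(y)\,d\tilde G(t)\qquad(z>0).$$
So $q^k_t(y)\,G(dt)=\tilde q^k_t(y)\,\tilde G(dt)$, and summing over $y$ gives $G=\tilde G$. Hence $q^k_t=\tilde q^k_t$ on the support of $G$, and by analyticity for all $t$. The rates agree by (4) and Lemma 1. Thus $\tilde\theta=\theta$.

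Otherwise every marker is linear in both models, and $\tilde\lambda^n=c_n\lambda^n$. Let $M_n(t)=\nu_nE_{\beta_n}(t)$. The mixed factorial moment of $X$ of order $(k_1,\dots,k_N)$ is
$$\prod_n\prod_{i<k_n}(1+ib_n/\nu_n)\cdot\int\prod_nM_n(t)^{k_n}\,dG(t).$$
The ratios $b_n/\nu_n$ agree in the two models. So the bounded vectors $M(\tau)$ and $\tilde M(\tilde\tau)$ have the same law.

The function $s=\tilde M_1^{-1}\circ M_1$ is analytic near $[0,T]$ and carries $G$ to $\tilde G$. It satisfies $\tilde M_n(s(t))=M_n(t)$ on the support of $G$, hence on $[0,T]$. Differentiation at zero gives $c_n\dot s(0)=1$, so a change of unit makes every $c_n=1$. Then $E_{\tilde\beta_n}(s(t))=E_{\beta_n}(t)$. Using $\dot E_\beta=1+\beta E_\beta$, we obtain
$$1/\dot s(t)=1+(\tilde\beta_n-\beta_n)E_{-\beta_n}(t)\quad\text{for all }n.$$
Here $\tilde\beta_n\ne\beta_n$, since no marker coincides with its counterpart. The coefficients of $t$ and $t^2$ show that $\epsilon=\beta_n-\tilde\beta_n$ and $\beta=\beta_n$ do not depend on $n$. So $\theta$ falls under (b), and $\tilde\theta$ has the stated form.

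The bounds on $\epsilon$ say exactly that the new clearance rates are nonnegative and that $E_\beta(T)$ lies in the range of $E_{\beta-\epsilon}$. Conversely, every such $\epsilon$ preserves all conditional means and count parameters, and hence the snapshot law. ∎

B.4. *Proof of Corollary 1.* Fix the unit. By Theorem 1, the polynomials $\psi_z$ and $\pi$ of the first marker are determined. For bounded measurable $f$ and $z>0$, equation (6) gives $\mathbb E[\psi_z(X_1)f(Z)]=\pi(z)\,\mathbb E[e^{z\tau}f(Z)]$. These transforms determine the law of $(\tau,Z)$. ∎

B.5. *Proof of Proposition 1.* Let $\bar P(y)=\sum_{x>y}P(x)$, with $\bar P(-1)=1$. Suppose that $\lambda_0,\dots,\lambda_{y-1}$ have been chosen so that level $y$ is reached by time $\tau$ with probability $\bar P(y-1)$. As $\lambda_y$ ranges over $(0,\infty)$, the probability of reaching $y+1$ ranges continuously over $(0,\bar P(y-1))$. Choose $\lambda_y$ to make it $\bar P(y)$.

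It remains to check (A1). Let $g$ be the density of $G$ and $\bar G$ its survival function. Then
$$\bar P(y)=\lambda_y\int_0^1q_t(y)\bar G(t)\,dt,\qquad P(y)=\int_0^1q_t(y)g(t)\,dt.$$
The function $q_t(y)$ depends on finitely many rates, so (8) applies and shows that $q_t(y)/t^y$ is nonincreasing. So is $\bar G/g$. Chebyshev's association inequality for the weight $t^yg(t)$ gives
$$\frac{\bar P(y)}{\lambda_yP(y)}\ge\frac{\int t^y\bar G(t)\,dt}{\int t^yg(t)\,dt}=\frac{\mathbb E\tau^{y+1}}{(y+1)\mathbb E\tau^y}\ge\frac{\mathbb E\tau}{y+1}.$$
Hence $\lambda_y\le K(y+1)/\mathbb E\tau$. ∎

## APPENDIX C. ESTIMATION

C.1. *Proof of Corollary 2.* The seeding laws and time laws in $\Theta$ are tight. By comparison with the linear birth process of rate $C(1+y)$, the probability that a marker exceeds $M$ before time $\tau$ tends to zero as $M\to\infty$, uniformly on $\Theta$. The laws of the chains killed above $M$ are continuous in time and in the parameters. So $\theta\mapsto P_\theta$ is continuous in total variation.

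Almost surely $\hat P\to P_\theta$ in total variation. Every limit point of the minimizers therefore has snapshot law $P_\theta$, and equals $\theta$ by Theorem 1. ∎

C.2. *Proof of Theorem 2.* Relabel the markers other than the first so that the target $n$ is $1$ or $2$. Write $\delta=\|P_{\tilde\theta}-P_\theta\|_W$. This is continuous on $\Theta_0^2$ by dominated convergence. On $\Theta_1\times\Theta_0$ it vanishes only when $\tilde\theta=\theta$. Indeed, in Theorem 1(b) the absence of clearance forces $\epsilon=0$, and $\lambda^1_0=1$ fixes the unit.

*Step 1: test functions.* Without clearance,
$$\psi^k_z(y)=\prod_{i<y}(1+z/\lambda^k_i)=\sum_jc^k_j(y)z^j,\qquad c_j^k(y)\ge0.$$
For either kind of bound, $\psi^k_R(y)\le K_RW(y)$ for every $R>0$, uniformly on $\Theta_0$. Comparing coefficients in (6) gives
$$\sum_yc^k_j(y)q^k_t(y)=t^j/j!.\tag{13}$$
For $F(t,s)=\sum F_{ij}t^is^j/(i!\,j!)$, put $\|F\|_R=\sup_{i,j}|F_{ij}|R^{-i-j}$. For a function of one variable, put $f[t,s]=(f(t)-f(s))/(t-s)$. Comparing Taylor coefficients gives
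$$\|F_1F_2\|_{2R}\le\|F_1\|_R\|F_2\|_R,\qquad\|f[\cdot,\cdot]\|_R\le R\|f\|_R.$$
For fixed $y$, $q^k_t(y)$ is an entry of the exponential of a finite matrix with bounded entries. For large $R$ it is therefore bounded in $\|\cdot\|_R$, and Lipschitz in that norm as a function of $\lambda^k_0,\dots,\lambda^k_y$.

*Step 2: a functional linking the two models.* Define
$$\chi_j(t)=\sum_y\tilde c^{\,3}_j(y)q^3_t(y),\qquad B_{ij}=\int\frac{t^i}{i!}\chi_j(t)\,dG(t),\qquad\mathcal B(F)=\sum_{i,j}F_{ij}B_{ij}.$$
The $B_{ij}$ are nonnegative and continuous in $(\theta,\tilde\theta)$. Since $\sum_yW(y)\bar q(y)<\infty$, we have $\sum B_{ij}R^{i+j}\le K_R$ for every $R$. So $|\mathcal B(F)|\le K_R\|F\|_R$. When $\tilde\theta=\theta$, (13) gives $\mathcal B(F)=\int F(t,t)\,dG(t)$.

We claim that, for $k\in\{1,2\}$ and fixed $y$ and $R$,
$$\big|\mathcal B\big((q^k_t(y)-\tilde q^k_s(y))F\big)\big|\le K\|F\|_R\,\delta.\tag{14}$$
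Let $l$ be the other element of $\{1,2\}$, and consider the statistic
$$\Psi_F=\sum_{i,j}F_{ij}\,c^l_i(X_l)\,\tilde c^{\,3}_j(X_3).$$
It satisfies $|\Psi_F|\le K_R\|F\|_RW(X_l)W(X_3)$.

Under $\theta$, its conditional expectation given $\tau=t$ and $X_3$ is $\sum_j\partial_s^jF(t,0)\,\tilde c^{\,3}_j(X_3)$, by (13). Conditional independence then gives
$$\mathbb E_\theta\Psi_F=\mathcal B(F),\qquad\mathbb E_\theta[\mathbf 1\{X_k=y\}\Psi_F]=\mathcal B(q^k_t(y)F).$$
Under $\tilde\theta$, its conditional expectation given $\tau=s$ and $X_l$ is $\sum_i\partial_t^iF(0,s)\,c^l_i(X_l)$. Hence
$$\mathbb E_{\tilde\theta}[\mathbf 1\{X_k=y\}\Psi_F]=\mathbb E_{\tilde\theta}\Psi_{\tilde q^k_s(y)F}.$$
Since $W$ is bounded away from zero, replacing $\mathbb E_{\tilde\theta}$ by $\mathbb E_\theta$ changes each side by at most $K\|F\|_R\delta$. This proves (14).

*Step 3: eliminating the unknown time.* Let $f(t)=q^n_t(y)$, $\tilde f(t)=\tilde q^n_t(y)$ and $g(t)=e^{-t}$. The normalization gives $g(t)=q^1_t(0)=\tilde q^1_t(0)$. We have the identity
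$$g[t,s]\,(f(s)-\tilde f(s))=g[t,s]\,(f(t)-\tilde f(s))-f[t,s]\,(g(t)-g(s)).$$
Both terms on the right are of the form in (14). Therefore
$$\big|\mathcal B\big(g[t,s]\,(f(s)-\tilde f(s))\big)\big|\le K\delta.\tag{15}$$

We prove (3) by induction on $y$, omitting the superscript $n$. Put $e_\lambda(t)=e^{-\lambda t}$, and let $*$ denote convolution on $[0,\infty)$. Then
$$f=\lambda_0\cdots\lambda_{y-1}\;e_{\lambda_0}*\cdots*e_{\lambda_y},\qquad e_\lambda-e_{\tilde\lambda}=(\tilde\lambda-\lambda)\,e_\lambda*e_{\tilde\lambda}.$$
If (3) holds below $y$, it follows that
$$\|f-\tilde f-(\tilde\lambda_y-\lambda_y)\xi\|_R\le K\delta,\qquad\xi=f*e_{\tilde\lambda_y}.$$
With $\Lambda=\mathcal B(g[t,s]\,\xi(s))$, inequality (15) becomes
$$|\tilde\lambda_y-\lambda_y|\,|\Lambda|\le K\delta.$$
The quantity $\Lambda$ is continuous in $(\theta,\tilde\theta)$, by dominated convergence in the series defining $\mathcal B$. When $\tilde\theta=\theta\in\Theta_1$ it equals $-\int e^{-t}\xi(t)\,dG(t)$. This is nonzero because $\xi>0$ on $(0,\infty)$ and $T>0$.

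So $|\Lambda|+\delta$ is positive on the compact set $\Theta_1\times\Theta_0$, and is at least some $c>0$ there. Hence
$$c\,|\tilde\lambda_y-\lambda_y|\le(K+\bar\ell_y)\,\delta,$$
which completes the induction.

*Step 4: sampling error.* By the definition of $\hat\theta$, $\|P_{\hat\theta}-P_\theta\|_W\le2\|\hat P-P_\theta\|_W$. Since $P_\theta(x)\le\prod_n\bar q(x_n)$, Minkowski's inequality gives
$$\big(\mathbb E_\theta\|\hat P-P_\theta\|_W^2\big)^{1/2}\le D^{-1/2}\Big(\sum_y\bar q(y)^{1/4}\Big)^N.$$
The sum is finite. Combining this with (3) proves the theorem. ∎

## REFERENCES

Agrawal, A., Rachleff, V. M., Travaglini, K. J., Mukherjee, S., Crane, P. K., Hawrylycz, M., Keene, C. D., Lein, E., Mena, G. E. and Gabitto, M. I. (2024). B-BIND: Biophysical Bayesian inference for neurodegenerative dynamics. Preprint.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37** 3099–3132.

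Belomestny, D. (2011). Statistical inference for time-changed Lévy processes via composite characteristic function estimation. *Ann. Statist.* **39** 2205–2242.

Campbell, K. R. and Yau, C. (2018). Uncovering pseudotemporal trajectories with covariates from single cell and bulk expression data. *Nat. Commun.* **9** 2442.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32** 189–218.

Fang, M., Gorin, G. and Pachter, L. (2025). Trajectory inference from single-cell genomics data with a process time model. *PLoS Comput. Biol.* **21**.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

Gotovos, A., Burkholz, R., Quackenbush, J. and Jegelka, S. (2021). Scaling up continuous-time Markov chains helps resolve underspecification. *Adv. Neural Inf. Process. Syst.* **34**.

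Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* **31** 201–224.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76** 195–216.

Karlin, S. and McGregor, J. L. (1957). The differential equations of birth-and-death processes, and the Stieltjes moment problem. *Trans. Amer. Math. Soc.* **85** 489–546.

Keilson, J. (1979). *Markov Chain Models: Rarity and Exponentiality*. Springer.

Kendall, D. G. (1949). Stochastic processes and population growth. *J. Roy. Statist. Soc. Ser. B* **11** 230–264.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18** 95–138.

Lagemann, C., Lagemann, K., Brunton, S. L. and Mukherjee, S. (2026). Learning individual dynamics from sparse cross-sectional snapshots. arXiv:2605.23470.

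Lavenant, H., Zhang, S., Kim, Y.-H. and Schiebinger, G. (2024). Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.* **34** 428–500.

Masel, J., Jansen, V. A. and Nowak, M. A. (1999). Quantifying the kinetic parameters of prion replication. *Biophys. Chem.* **77** 139–152.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* **105** 987–993.

Nguyen, N. D. and Malysheva, V. (2026). Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.

Pierson, E., Koh, P. W., Hashimoto, T., Koller, D., Leskovec, J., Eriksson, N. and Liang, P. (2019). Inferring multidimensional rates of aging from cross-sectional data. *Proc. Mach. Learn. Res.* **89**.

Weinreb, C., Wolock, S., Tusi, B. K., Socolovsky, M. and Klein, A. M. (2018). Fundamental limits on dynamic inference from single-cell snapshots. *Proc. Natl. Acad. Sci. USA* **115** E2467–E2476.
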